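# On the Classification of Stable, Product-Consistent Solution Concepts for Vector Quasiequilibrium Problems with Convex Constraint and Witness Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivalued vector quasiequilibrium problem has weak, middle and strong solutions, according to the placement of two quantifiers. We determine all solution concepts that can take their place when the constraint and witness sets are compact convex subsets of a Euclidean space. A concept must depend only on the closed relation of acceptable pairs, up to homeomorphisms of the two sets. It must also give the usual problem when the witness is unique, respect two products of independent problems, and have a closed solution multifunction for continuous data. Besides the three known concepts there is exactly one for each Morava K-theory, rational and mod $p$ homology included. The additional concepts are pairwise incomparable and lie strictly between the middle and the weak one. We prove semicontinuity and coincidence theorems for them and classify the associated gap functions.

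**Key Words.** Quasiequilibrium problems, weak, middle and strong solutions, semicontinuity, gap functions, minimax, nilpotence theorem.

## 1. Introduction

An equilibrium problem splits into several problems when its data become multivalued. Anh and Khanh (Ref. 1), continuing Ref. 2, combined three placements of quantifiers with two rules for accepting a set of payoffs. They proved semicontinuity theorems for the resulting six solution sets and examined when these sets coincide. Later work enlarged the class of problems or changed the hypotheses; see e.g. Refs. 3–5. In these papers the solution concepts are given in advance.

The aim of this paper is to answer the converse question: which solution concepts are stable? We isolate four properties shared by the weak, middle and strong concepts and, for compact convex values in finite dimensions, find every concept having them. The three concepts of Ref. 1 do not exhaust the list. Although the four properties do not mention algebraic topology, the missing concepts correspond exactly to the Morava K-theories. We know of no earlier classification of this kind.

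Several ideas come from elsewhere. Axiomatic characterizations of equilibria are familiar in game theory (Ref. 6). For ordinary homology, Definition 1.2 below is a version of the spanning property of Simon, Spież and Toruńczyk (Ref. 7). The corresponding values in Section 4 are analogues of the minimax selector of Chaperon, Sikorav and Viterbo (Ref. 8), which is known to depend on the coefficients (Ref. 9). The use of smash powers in Section 3 is modeled on the proof of the thick subcategory theorem (Ref. 11), and our index set is the spectrum described in Ref. 14. The main new step is to show that the axioms force homotopy theory on every concept other than the three known ones.

The rest of this section contains the definitions, the main theorem and the topological facts to be used. Section 2 treats semicontinuity. Section 3 proves that the list is complete. Section 4 compares the solution sets and describes their gap functions.

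Let $X$ be a Euclidean space, $\Lambda$ a metric space, $Y$ a topological vector space and $C\subseteq Y$ a closed set with nonempty interior. Let $K,G:X\times\Lambda\to2^X$ have nonempty compact convex values, and let $F:X\times X\times\Lambda\to2^Y$ have nonempty values. We call the points of $G(x,\lambda)$ witnesses. No convexity is required of $F$. As in Ref. 1, $\alpha_1(U,V)$ means $U\cap V\ne\emptyset$ and $\alpha_2(U,V)$ means $U\subseteq V$. Fix $\alpha\in\{\alpha_1,\alpha_2\}$ and put
$$W=\{(x^*,y,\lambda)\mid \alpha(F(x^*,y,\lambda),Y\setminus-\operatorname{int}C)\},\qquad E(\lambda)=\{x\mid x\in K(x,\lambda)\}.$$
We assume throughout that $W$ is closed. This holds if $\alpha=\alpha_1$ and $F$ is upper semicontinuous (usc), or if $\alpha=\alpha_2$ and $F$ is lower semicontinuous (lsc).

A *relation* is a triple $(A,B,R)$, often written $R$, where $A$ and $B$ are nonempty compact convex subsets of Euclidean spaces and $R\subseteq A\times B$ is closed. It is *full* if $R=A\times B$. A *pattern* is any class $\mathrm r$ of relations, and its members are called *accepted*. The data determine the relation
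$$R(x,\lambda)=\{(x^*,y)\in G(x,\lambda)\times K(x,\lambda)\mid (x^*,y,\lambda)\in W\}$$
and the problem
$$(\mathrm P_{\mathrm r\alpha})\qquad\text{find }\bar x\in E(\lambda)\text{ such that }R(\bar x,\lambda)\in\mathrm r.$$
Its solution set is denoted by $S_{\mathrm r\alpha}(\lambda)$. The patterns of Ref. 1 are
$$\mathrm w:\ \forall b\,\exists a\ (a,b)\in R,\qquad \mathrm m:\ \exists a\,\forall b\ (a,b)\in R,\qquad \mathrm s:\ \forall a\,\forall b\ (a,b)\in R.$$

Two relations have two products on $(A\times A')\times(B\times B')$:
$$R\otimes R':\ (a,b)\in R\text{ and }(a',b')\in R',\qquad R\oplus R':\ (a,b)\in R\text{ or }(a',b')\in R'.$$
Both arise from the Cartesian product of the data of two independent problems. The product ordering set $C\times C'$ gives $\oplus$. The set $(C\times Y')\cup(Y\times C')$, which describes the system of the two problems, gives $\otimes$.

**Definition 1.1.** A pattern $\mathrm r$ is *admissible* if it has the following properties.

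- **(A1)** Acceptance is preserved by pairs of homeomorphisms $A\to A'$, $B\to B'$.
- **(A2)** If $A$ is a singleton, then $R$ is accepted if and only if it is full.
- **(A3)** $R\otimes R'$ is accepted if and only if both factors are, and $R\oplus R'$ is accepted if and only if at least one factor is.
- **(A4)** $S_{\mathrm r\alpha}$ has a closed graph whenever $K$ and $G$ are continuous and $F$ is single-valued and continuous.

One checks directly that $\mathrm w$, $\mathrm m$ and $\mathrm s$ are admissible. By (A1), an admissible pattern also applies when $A$ and $B$ are merely homeomorphic to compact convex sets.

Let $\mathcal Q$ consist of $0$ and the pairs $(p,h)$, where $p$ is a prime and $h\in\{1,2,\dots,\infty\}$. Let $H_*(\cdot\,;q)$ be rational homology for $q=0$, mod $p$ homology for $q=(p,\infty)$, and the Morava K-theory of height $h$ at $p$ for $q=(p,h)$ with $h<\infty$. Write $\partial B$ for the relative boundary of $B$. For $U\subseteq A\times B$ put $\partial U=U\cap(A\times\partial B)$.

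**Definition 1.2.** A relation $R$ belongs to $\mathrm r_q$ if, for every neighborhood $U$ of $R$ in $A\times B$, the projection induces a nonzero map
$$H_*(U,\partial U;q)\to H_*(B,\partial B;q).$$

**Theorem 1.1.** The admissible patterns are exactly $\mathrm s$, $\mathrm m$, $\mathrm w$ and $\mathrm r_q$, $q\in\mathcal Q$. Moreover,
$$\mathrm s\subsetneq\mathrm m\subsetneq\mathrm r_q\subsetneq\mathrm w,\qquad \mathrm r_q\not\subseteq\mathrm r_{q'}\quad\text{for }q\neq q'.$$

The theorem is the combination of Theorems 2.2, 3.1 and 4.1.

**Example 1.1.** If $B$ is a segment, then $R\in\mathrm r_q$ if and only if a connected subset of $R$ projects onto $B$. Indeed, in that case every neighborhood of $R$ contains a path joining the two ends of $A\times B$. Otherwise $R$ is the union of two disjoint compact sets, each missing one end, and the map of Definition 1.2 vanishes for small $U$. The relation $\sin(x^*-y)\ge0$ on $[0,3\pi/2]^2$, from Example 1.2 of Ref. 1, contains the diagonal. It therefore belongs to every $\mathrm r_q$, although not to $\mathrm m$.

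**Example 1.2.** Let $K$ and $G$ be constantly equal to the unit disc of $\mathbb C$, let $C=\mathbb R_+$, and let $F(x^*,y)=-|(x^*)^p-y|$ with $p$ prime. The relation is a disc projecting with degree $p$. By Lemma 2.3 below, $S_{\mathrm r_q\alpha}$ is empty if $q=(p,h)$ for some $h$, and is the whole disc for all other $q$.

We now recall the facts needed from topology. A finite spectrum is a formal desuspension of a finite pointed CW complex. A map of finite spectra is represented by an ordinary map after sufficiently many suspensions. We write $\mathbb S$ for the sphere spectrum and $\wedge$ for the smash product. A quotient by the empty set adds a disjoint base point.

**(T1)** (Ref. 13.) The coefficients of each theory $q$ form a graded field, namely $\mathbb Q$, $\mathbb F_p$, or $\mathbb F_p[v^{\pm1}]$ with $\deg v=2(p^h-1)$. The homology of $V\wedge V'$ is naturally the tensor product of the homologies over this field.

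**(T2)** (Nilpotence theorem; Ref. 10 and Theorem 3 of Ref. 11.) If a map $\nu$ of finite spectra induces zero in every theory $q\in\mathcal Q$, then $\nu^{\wedge k}=0$ for some $k$.

The cited theorem concerns one prime at a time. It gives (T2) because a rationally trivial $\nu$ has finite order, so only finitely many primes matter.

**(T3)** (Periodicity theorem; Refs. 11–13.) For every $p$ and $1\le h<\infty$ there is a finite spectrum $V$ whose homology is nonzero exactly in the theories $(p,h')$ with $h\le h'\le\infty$. It has a map $\Sigma^dV\to V$ inducing an isomorphism in the theory $(p,h)$ and zero in all the others.

**(T4)** Every sequence in $\mathcal Q$ has a subsequence $(q_j)$ and a point $q\in\mathcal Q$ such that, for each finite spectrum $V$, $\dim H_*(V;q_j)=\dim H_*(V;q)$ for all large $j$.

To see (T4), pass to a subsequence which is constant, or has fixed $p$ and $h\to\infty$, or has $p\to\infty$. In the last two cases take $q=(p,\infty)$ and $q=0$, respectively. The Atiyah–Hirzebruch spectral sequence of $V$ collapses when $2(p^h-1)$ is large, and the mod $p$ Betti numbers of $V$ equal the rational ones when $p$ is large.

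Below, $I=[0,1]$, $D^n$ is the closed unit ball and $*$ is a singleton. For $\delta>0$, $R_\delta$ is the set of points of $A\times B$ at distance at most $\delta$ from $R$, with $\emptyset_\delta=\emptyset$.

## 2. Upper and Lower Semicontinuity

Call a pattern *tight* if every closed superset of an accepted relation is accepted, and $R$ is accepted whenever all $R_\delta$ are. For a tight pattern, the intersection of a decreasing sequence of relations is accepted if and only if every term is.

Write $R\preceq R'$ if there are continuous maps $u:A\to A'$ and $v:B'\to B$ such that
$$(a,v(b'))\in R\ \Longrightarrow\ (u(a),b')\in R'.$$
Call a pattern *monotone* if $R\in\mathrm r$ and $R\preceq R'$ imply $R'\in\mathrm r$. A monotone pattern satisfying (A2) has
$$\mathrm m\subseteq\mathrm r\subseteq\mathrm w,\tag{1}$$
since $(*,*,\text{full})\preceq R$ when $R\in\mathrm m$, and $R\preceq(*,*,\emptyset)$ when $R\notin\mathrm w$.

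**Lemma 2.1.** Under (A1), property (A4) is equivalent to the following one.

**(L)** If $(A_k,B_k,R_k)\in\mathrm r$, if $A_k\to A$ and $B_k\to B$ in the Hausdorff metric, and if $\limsup R_k\subseteq R$, then $(A,B,R)\in\mathrm r$.

An admissible pattern is tight, accepts full relations and rejects empty ones.

**Proof.** Since $W$ is closed, (L) implies (A4). Conversely, place all the sets in one space $X$ and let $\Lambda=\{0\}\cup\{1/k\mid k\ge1\}$. Give $(G,K)$ the value $(A_k,B_k)$ at $1/k$ and $(A,B)$ at $0$. The set $(R\times\{0\})\cup\bigcup_k(R_k\times\{1/k\})$ is closed, so it is the zero set of a continuous function $F\le0$. With $C=\mathbb R_+$ we have $S_{\mathrm r\alpha}(1/k)=B_k$. Thus (A4) gives $S_{\mathrm r\alpha}(0)\neq\emptyset$, which means $R\in\mathrm r$.

Tightness is a special case of (L). Finally, a full relation has the form $(*,*,\text{full})\oplus R$, and an empty one has the form $(*,*,\emptyset)\otimes R$. □

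**Lemma 2.2.**

(i) Let $\mathrm r$ be tight and satisfy (A1)–(A3). If $R\in\mathrm r$ and $v:B'\to B$ is continuous, then $R'=\{(a,b')\mid(a,v(b'))\in R\}$ belongs to $\mathrm r$.

(ii) Every admissible pattern other than $\mathrm s$ is monotone.

**Proof.** For $|c|<1$, the map $\theta_c(z)=z+(1-|z|)c$ is a homeomorphism of $D^n$ sending $0$ to $c$.

(i) The relation $R\otimes(*,B',\text{full})$ is accepted. If $B=*$, this relation is $R'$. Otherwise we may take $B=D^n$. Suppose first that $|v|<1$. The homeomorphism $(z,b')\mapsto(\theta_{v(b')}(z),b')$ shows that
$$\{(a,(z,b'))\mid(a,\theta_{v(b')}(z))\in R\}$$
is accepted. Given $\delta>0$, compactness shows that for small $\varepsilon>0$ this relation is contained in
$$(*,D^n,\{|z|\ge\varepsilon\})\oplus R'_\delta .$$
The first factor is rejected by (A2). Hence $R'_\delta\in\mathrm r$ for every $\delta$, and $R'\in\mathrm r$. For general $v$, apply this to $tv$ with $t<1$. The resulting relations lie in $R'_\delta$ for $t$ near $1$.

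(ii) Since $\mathrm r\ne\mathrm s$, some accepted $(A,B,R)$ misses a nonempty open product $U\times V$. Then
$$R\subseteq(A,*,A\setminus U)\oplus(*,B,B\setminus V).$$
By (A2) and (A3), $(A,*,A\setminus U)$ is accepted, and $\dim A\ge1$. Take its $\otimes$-product with $(I,*,\text{full})$. We obtain an accepted relation $(D^d,*,S)$ in which $d\geq2$ and $S$ misses a boundary point $z$.

Möbius transformations of $D^d$ with repelling point $z$ and attracting point $-z$ shrink $S$ to $-z$. So $(D^d,*,\{-z\})$ is accepted by (L). Flattening the ball linearly onto a diameter orthogonal to $z$, and using (L) again, we see that $([-1,1],*,\{0\})$ is accepted. By (A1) and (A3), so is $(D^n,*,\{0\})$ for every $n$.

Now let $(A,B,R)$ be any accepted relation and let $u:A\to D^n$ be continuous with $|u|<1$. Apply the homeomorphism $(a,z)\mapsto(a,\theta_{u(a)}(z))$ to $R\otimes(D^n,*,\{0\})$. This shows that
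$$\{((a,u(a)),b)\mid(a,b)\in R\}$$
is accepted. Shrinking the factor $A$ to a point and using (L), we find that $(u\times\mathrm{id})(R)$ is accepted. Another limit removes the restriction $|u|<1$. Together with (i), (A1) and tightness, this proves monotonicity. □

**Theorem 2.1.** Let $\mathrm r$ be tight and monotone; for instance, let it be admissible and different from $\mathrm s$.

(i) If $K$ is lsc, $G$ is usc and $E$ has a closed graph, then $S_{\mathrm r\alpha}$ has a closed graph. If, in addition, $E$ is usc at $\lambda_0$ and $E(\lambda_0)$ is compact, then $S_{\mathrm r\alpha}$ is usc at $\lambda_0$.

(ii) Let $K$ be usc, $G$ be lsc and $E$ be lsc at $\lambda_0$. Assume that for each $x\in S_{\mathrm r\alpha}(\lambda_0)$ there is an accepted relation $R^0\subseteq R(x,\lambda_0)$ with $R^0\times\{\lambda_0\}\subseteq\operatorname{int}W$. Then $S_{\mathrm r\alpha}$ is lsc at $\lambda_0$.

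**Proof.** Let $(x_k,\lambda_k)\to(x,\lambda_0)$, and denote the corresponding relations by $(A_k,B_k,R_k)$ and $(A,B,R)$.

(i) The displacements of the nearest point maps $A_k\to A$ and $B\to B_k$ tend uniformly to zero. Since $W$ is closed, these maps give $R_k\preceq R_\delta$ for each fixed $\delta$ and all large $k$. If all $x_k$ are solutions, it follows that $R\in\mathrm r$ and $x\in E(\lambda_0)$. The last assertion holds because a closed submultifunction of $E$ is usc wherever $E$ is usc and compact-valued.

(ii) Given $x\in S_{\mathrm r\alpha}(\lambda_0)$ and $\lambda_k\to\lambda_0$, choose $x_k\in E(\lambda_k)$ tending to $x$. The nearest point maps $A\to A_k$ and $B_k\to B$ give $R^0\preceq R_k$ for large $k$. □

**Remark 2.1.** For $\mathrm r=\mathrm w$ and $\mathrm r=\mathrm m$ these statements correspond to Theorem 3.1, Remark 3.1 and Theorem 2.2 of Ref. 1. By Lemma 2.2, within our axioms the one-sided hypotheses used there work for every concept except the strong one.

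We turn to the patterns $\mathrm r_q$.

**Lemma 2.3.** If $(R,\partial R)$ is homeomorphic to a finite CW pair, then $R\in\mathrm r_q$ if and only if the projection $\pi$ induces a nonzero map $H_*(R,\partial R;q)\to H_*(B,\partial B;q)$.

**Proof.** Sufficiency is clear. Both $R$ and $\partial R$ are absolute neighborhood retracts. Retract a closed neighborhood of $\partial R$ in $A\times\partial B$ onto $\partial R$, extend by the identity of $R$, and then extend to a neighborhood. For small $U$ this gives a retraction $\rho:(U,\partial U)\to(R,\partial R)$ as close to the identity as we wish. Then $\pi$ and $\pi\rho$ are homotopic as maps into $(B,\partial B)$, which proves necessity. □

Call $(A,B,Z)$ *polyhedral* if $A$ and $B$ are cubes and $Z$ is a compact polyhedron, not necessarily convex. Put $T=A\times B$ and $n=\dim B$. Since $T/\partial T\simeq S^n$, the cofiber sequence
$$Z/\partial Z\to T/\partial T\to T/(Z\cup\partial T)$$
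gives, after $n$ desuspensions, a cofiber sequence of finite spectra
$$V_Z\xrightarrow{\ \varphi_Z\ }\mathbb S\xrightarrow{\ \xi_Z\ }M_Z .\tag{2}$$
The homology of $\mathbb S$ is one-dimensional. Hence Lemma 2.3 and exactness give
$$Z\in\mathrm r_q\iff H_*(\varphi_Z;q)\neq0\iff H_*(\xi_Z;q)=0\iff\dim H_*(M_Z;q)<\dim H_*(V_Z;q).\tag{3}$$
Directly from the definitions of the quotients we have, up to isomorphism,
$$\varphi_{Z\otimes Z'}=\varphi_Z\wedge\varphi_{Z'},\qquad \xi_{Z\oplus Z'}=\xi_Z\wedge\xi_{Z'}.\tag{4}$$
For the second identity, note that the subspace being collapsed is $((Z\cup\partial T)\times T')\cup(T\times(Z'\cup\partial T'))$.

**Theorem 2.2.** Every $\mathrm r_q$ is admissible and monotone.

**Proof.** Tightness and (A1) follow from the definition. For (A2), a full relation is clearly accepted. A proper closed subset of $B$ has a neighborhood missing a relative interior point $b$, and $(B\setminus\{b\},\partial B)$ has trivial homology.

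For polyhedral relations, (A3) follows from (3), (4) and (T1), since a tensor product of linear maps is nonzero exactly when both maps are. For general relations we may assume that the underlying sets are cubes. Choose polyhedral $Z_k\downarrow R$ and $Z'_k\downarrow R'$. Then $Z_k\otimes Z_k'\downarrow R\otimes R'$ and $Z_k\oplus Z'_k\downarrow R\oplus R'$, so (A3) follows by tightness.

Let $R\in\mathrm r_q$ and let $u:A\to A'$ be continuous. The inverse image of a neighborhood of $(u\times\mathrm{id})(R)$ is a neighborhood of $R$, and $u\times\mathrm{id}$ commutes with the projections to $B$. Hence $(u\times\mathrm{id})(R)\in\mathrm r_q$. By Lemma 2.2(i), $\mathrm r_q$ is monotone, and Theorem 2.1(i) gives (A4). □

## 3. Completeness of the List

**Theorem 3.1.** An admissible pattern other than $\mathrm s$, $\mathrm m$ and $\mathrm w$ equals $\mathrm r_q$ for some $q\in\mathcal Q$.

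Fix such a pattern $\mathrm r$ throughout this section. It is tight and monotone, and both inclusions in (1) are strict. We first use this strictness to decide two families of relations.

**Lemma 3.1.** For every compact convex $A\neq\emptyset$ and every $\varepsilon>0$, the diagonal $\Delta_A\subseteq A\times A$ is accepted, and the relation $N_{A,\varepsilon}=\{(a,a')\mid|a-a'|\ge\varepsilon\}$ is rejected.

**Proof.** Let $O$ be the relatively open subset of $I^2$ given by
$$O=\{(s,t)\mid s<\tfrac13,\ t>\tfrac13\}\cup\{(s,t)\mid s>\tfrac23,\ t<\tfrac23\}.$$
We use two constructions.

(a) Let $U_1,\dots,U_k$ be an open cover of a compact convex set $L$, and let $c_1,\dots,c_k$ be points of a compact convex set $L'$. There are continuous maps $\phi:L\to I^k$ and $\psi:I^k\to L'$ such that
$$(s_j,\phi_j(x))\in\overline O\ \text{ for all }j\quad\Longrightarrow\quad\psi(s)=c_j\ \text{ for some }j\text{ with }x\in U_j.$$
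Indeed, choose $\phi_j$ vanishing outside $U_j$, with $\max_j\phi_j=1$. On each of the disjoint cubes forming $([0,\frac13]\cup[\frac23,1])^k$, put $\psi=c_j$, where $j$ is the first index with $s_j\le\frac13$. Use any value if there is no such index, and extend $\psi$ continuously. Under the premise, $\phi_j(x)=1$ forces $s_j\le\frac13$, and $s_j\le\frac13$ forces $x\in U_j$.

(b) For every $N$ there are continuous maps $\sigma:I\to I^N$ and $\tau:I^N\to I$ such that
$$(\sigma_i(s),t_i)\notin O\ \text{ for all }i\quad\Longrightarrow\quad|\tau(t)-s|\le1/N.$$
Take $\sigma_i(s)=\min\{1,\max\{0,Ns-i+1\}\}$ and $\tau(t)=N^{-1}\sum_i\chi(t_i)$, where $\chi:I\to I$ is continuous, equals $0$ on $[0,\frac13]$ and equals $1$ on $[\frac23,1]$. We have $\sum_i\sigma_i(s)=Ns$. Under the premise, $\chi(t_i)=\sigma_i(s)$ for all but at most one $i$.

Choose $R\in\mathrm r\setminus\mathrm m$. There are $b_1,\dots,b_k$ for which the open sets $\{a\mid(a,b_j)\notin R\}$ cover the witness set of $R$. Put $J=\{(t,s)\in I^2\mid(s,t)\notin O\}$. Construction (a), with $(u,v)=(\phi,\psi)$, gives $R\preceq J^{\oplus k}$. Hence $J\in\mathrm r$. Construction (b), with $(u,v)=(\tau,\sigma)$, gives
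$$J^{\otimes N}\preceq\{(a,b)\in I^2\mid|a-b|\le1/N\}.$$
By tightness, $\Delta_I\in\mathrm r$.

Next choose $R\in\mathrm w\setminus\mathrm r$, and $\delta>0$ with $R_\delta\notin\mathrm r$. The second underlying set of $R$ has a finite open cover $(U_j)$ with $\{a_j\}\times U_j\subseteq R_\delta$ for suitable points $a_j$. Construction (a), with $(u,v)=(\psi,\phi)$, gives $\overline O^{\,\otimes k}\preceq R_\delta$. Hence $\overline O\notin\mathrm r$. For $N>1/\varepsilon$, construction (b), with $(u,v)=(\sigma,\tau)$, gives $N_{I,\varepsilon}\preceq\overline O^{\,\oplus N}$. Hence $N_{I,\varepsilon}\notin\mathrm r$.

Property (A3) extends both conclusions to cubes with the maximum norm. Property (A1) and uniform continuity extend them to all $A$, the case $A=*$ being covered by (A2). □

Let $P$ be a compact subset of a compact convex set $A$, and let $f:P\to B$ be continuous. Call $f$ *accepted* if its graph $\Gamma(f)\subseteq A\times B$ is accepted. Continuous maps into compact convex sets extend, so monotonicity gives, for every continuous $u:P'\to P$,
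$$f\circ u\text{ accepted}\ \Longrightarrow\ f\text{ accepted}.\tag{5}$$
In particular, acceptance does not depend on the embedding of $P$. It is therefore defined for maps on finite CW complexes. Also, for the projection $\pi:R\to B$ of a relation,
$$R\in\mathrm r\iff\pi\text{ is accepted}.\tag{6}$$
Indeed, $R\otimes\Delta_B\preceq\Gamma(\pi)\preceq R$. The first comparison uses the identity of $A\times B$ and $v(b)=(b,b)$. The second uses the projection to $A$ and the identity of $B$.

**Lemma 3.2.** Let $f,g:P\to D^n$ be continuous and let $P_0=f^{-1}(\partial D^n)$. Assume that $g(P_0)\subseteq\partial D^n$ and that $f|_{P_0}$ and $g|_{P_0}$ are homotopic in $\partial D^n$. If $f$ is accepted, so is $g$.

**Proof.** Suppose first that $\langle f,g\rangle\ge0$ on $P_0$. Extend $f$ and $g$ to $A$, let $\Pi$ be the metric projection onto $D^n$, and put
$$v(b,a)=\Pi\big(f(a)+b-g(a)\big),\qquad (b,a)\in D^n\times A.$$
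We claim that
$$a\in P,\quad v(b,a)=f(a)\quad\Longrightarrow\quad b=g(a).$$
This is clear if $|f(a)|<1$. If $|f(a)|=1$, then $b=g(a)+tf(a)$ with $t\ge0$. Thus $1\ge|b|^2\ge1+t^2$, and $t=0$.

Given $\delta>0$, compactness now yields $\varepsilon>0$ such that $(a,v(b,a'))\in\Gamma(f)$ and $|a-a'|<\varepsilon$ imply $(a,b)\in\Gamma(g)_\delta$. With $u(a)=(a,a)$, this says that
$$\Gamma(f)\preceq\Gamma(g)_\delta\oplus N_{A,\varepsilon}.$$
By Lemma 3.1, (A3) and tightness, $g$ is accepted.

In the general case, subdivide the homotopy so finely that successive maps $P_0\to\partial D^n$ have nonnegative inner product. Extend each intermediate map to a map $P\to D^n$ and divide it by $1+\operatorname{dist}(\cdot,P_0)$. Its inverse image of $\partial D^n$ is then exactly $P_0$. Apply the first case successively. □

For a map $g$ from a nonempty finite CW complex to a sphere of positive dimension, let $\operatorname{Cone}g$ be the induced map of unreduced cones. Its target is a ball. Call $g$ *good* if $\operatorname{Cone}g$ is accepted. By (5) and Lemma 3.2,
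$$g\text{ good},\quad g\simeq g'\circ u\quad\Longrightarrow\quad g'\text{ good}.\tag{7}$$
A homotopy equivalence of spheres is homotopic to a homeomorphism. Hence composing $g$ with such an equivalence does not affect goodness.

**Lemma 3.3.** Let $(P,P_0)$ be a finite CW pair and let $f:P\to D^n$, $n\geq1$, be continuous with $f^{-1}(\partial D^n)=P_0$. Then $f$ is accepted if and only if the induced map $\bar f:P/P_0\to D^n/\partial D^n$ is good.

**Proof.** Let $f$ be accepted. Then $f\times\mathrm{id}_I$ is accepted, since its graph is $\Gamma(f)\otimes\Delta_I$. Its inverse image of the boundary is
$$L=(P_0\times I)\cup(P\times\{0,1\}).$$
Let $\kappa:\partial(D^n\times I)\to D^n/\partial D^n$ be the quotient map on the top face and the constant map to the base point elsewhere. It is a homotopy equivalence. So it is homotopic to the boundary restriction of a homeomorphism
$$\hat\kappa:D^n\times I\to\operatorname{Cone}(D^n/\partial D^n).$$
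Similarly, define $u:L\to P/P_0$ as the quotient map on $P\times\{1\}$ and as the base point elsewhere. Since cones are contractible, it extends to $u:P\times I\to\operatorname{Cone}(P/P_0)$. On $L$ we have
$$(\operatorname{Cone}\bar f)\circ u=\kappa\circ(f\times\mathrm{id})\simeq\hat\kappa\circ(f\times\mathrm{id}),$$
with the homotopy taking values in the boundary sphere. By Lemma 3.2, $(\operatorname{Cone}\bar f)\circ u$ is accepted. By (5), $\bar f$ is good.

Conversely, let $\bar f$ be good and let $0<t<1$. Let $v$ send $b\in D^n$ to the class of $tb$ in the base of $\operatorname{Cone}(D^n/\partial D^n)$. The compact set $P_t=f^{-1}(tD^n)$ embeds in the base of $\operatorname{Cone}(P/P_0)$. Moreover, $(\operatorname{Cone}\bar f)(x)=v(b)$ holds exactly when $x\in P_t$ and $f(x)=tb$. Extending the inclusion $P_t\to P$ to the ambient convex sets, we obtain
$$\Gamma(\operatorname{Cone}\bar f)\preceq\{(x,b)\in P\times D^n\mid f(x)=tb\}.$$
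For $t$ near $1$ the last relation lies in $\Gamma(f)_\delta$. By tightness, $f$ is accepted. □

From now on, polyhedral relations are taken with $\dim B\ge1$.

**Lemma 3.4.** Let $Z$ and $Z'$ be polyhedral, and let $\varphi_Z$ factor through $\varphi_{Z'}$ as a map of finite spectra. If $Z\in\mathrm r$, then $Z'\in\mathrm r$.

**Proof.** Apply Lemma 3.3 to $f=\operatorname{Cone}g$. It shows that $g$ is good if and only if its unreduced suspension is good. By (7) and the observation following it, the same holds for the reduced suspension.

By (6) and Lemma 3.3, $Z\in\mathrm r$ if and only if $\bar\pi_Z:Z/\partial Z\to B/\partial B$ is good, and likewise for $Z'$. The assumption says that some suspension of $\bar\pi_Z$ factors up to homotopy through a suspension of $\bar\pi_{Z'}$. Now use (7). □

**Lemma 3.5.** If $Z\in\mathrm r$ and $Z'\notin\mathrm r$ are polyhedral, there is $q\in\mathcal Q$ with $Z\in\mathrm r_q$ and $Z'\notin\mathrm r_q$.

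**Proof.** Suppose not. By (3), in every theory $q$ at least one of $\varphi_Z$ and $\xi_{Z'}$ induces zero. Hence $\xi_{Z'}\circ\varphi_Z$ induces zero in every theory. By (T2) and (4), for some $k$,
$$\xi_{Z'^{\oplus k}}\circ\varphi_{Z^{\otimes k}}=(\xi_{Z'}\circ\varphi_Z)^{\wedge k}=0.$$
By the cofiber sequence (2), $\varphi_{Z^{\otimes k}}$ factors through $\varphi_{Z'^{\oplus k}}$. But (A3) gives $Z^{\otimes k}\in\mathrm r$ and $Z'^{\oplus k}\notin\mathrm r$, contradicting Lemma 3.4. □

**Proof of Theorem 3.1.** There are countably many relations that are finite unions of dyadic cubes in some $I^l\times I^n$, $n\ge1$. List the accepted ones as $Z_1,Z_2,\dots$ and the rejected ones as $Z'_1,Z'_2,\dots$. Apply Lemma 3.5 to
$$Z_1\otimes\dots\otimes Z_j\qquad\text{and}\qquad Z'_1\oplus\dots\oplus Z'_j.$$
We get $q_j$ such that $\mathrm r_{q_j}$ accepts $Z_1,\dots,Z_j$ and rejects $Z'_1,\dots,Z'_j$. Pass to a subsequence with a limit $q$ as in (T4). By the last condition in (3), $\mathrm r_q$ accepts every $Z_i$ and rejects every $Z'_i$.

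Up to homeomorphisms of $A$ and $B$, every relation with $\dim B\ge1$ is a decreasing intersection of dyadic ones. Since both patterns are tight, they agree on all such relations. If $B=*$, replace $R$ by $R\otimes(*,I,\text{full})$. Thus $\mathrm r=\mathrm r_q$. □

## 4. Comparison of the Solution Sets

Every relation is realized by a problem with constant $K$ and $G$ and a continuous scalar $F$, as in the proof of Lemma 2.1. So each failure of inclusion between patterns occurs for actual solution sets.

**Theorem 4.1.** If $q\ne q'$, then $\mathrm r_q\not\subseteq\mathrm r_{q'}$. Moreover, $\mathrm s\subsetneq\mathrm m\subsetneq\mathrm r_q\subsetneq\mathrm w$.

**Proof.** There is a map $\nu:V'\to V$ of finite spectra which is nonzero in the theory $q$ and zero in the theory $q'$:

- If $q=(p,h)$ with $h<\infty$, take the map in (T3).
- If $q=0$ and $q'=(p,h)$, take multiplication by $p$ on $\mathbb S$.
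- If $q=(p,\infty)$, take the identity of the spectrum in (T3), with $h$ so large that its homology vanishes in the theory $q'$.

Let $V^*$ be the Spanier–Whitehead dual of $V$. By duality and (T1), the adjoint $V'\wedge V^*\to\mathbb S$ is nonzero in exactly the same theories as $\nu$. Represent it by a pointed map $g:P\to S^n$ on a finite CW complex. By Lemma 2.3, the graph of $\operatorname{Cone}g$ belongs to $\mathrm r_q$ and not to $\mathrm r_{q'}$.

By Theorem 2.2 and (1), all the patterns $\mathrm r_q$ lie between $\mathrm m$ and $\mathrm w$. As they are pairwise incomparable, none equals $\mathrm m$ or $\mathrm w$. The inclusion $\mathrm s\subsetneq\mathrm m$ is obvious. □

This completes the proof of Theorem 1.1.

**Remark 4.1.** Neither half of (A3) can be dropped. For $q\neq q'$, the pattern $\mathrm r_q\cap\mathrm r_{q'}$ satisfies all the requirements except the rule for $\oplus$, and $\mathrm r_q\cup\mathrm r_{q'}$ satisfies all except the rule for $\otimes$. Neither is on the list, by Theorem 4.1 and because both accept $\Delta_I$ and reject $\overline O$.

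Each of the two usual convexity assumptions identifies the additional concepts with one of the known ones.

**Theorem 4.2.** Fix $\lambda\in\Lambda$ and $q\in\mathcal Q$.

(i) If $\{x^*\in G(x,\lambda)\mid(x^*,y,\lambda)\in W\}$ is convex for all $x\in E(\lambda)$ and $y\in K(x,\lambda)$, then $S_{\mathrm r_q\alpha}(\lambda)=S_{\mathrm w\alpha}(\lambda)$.

(ii) If $\{y\in K(x,\lambda)\mid(x^*,y,\lambda)\notin W\}$ is convex for all $x\in E(\lambda)$ and $x^*\in G(x,\lambda)$, then $S_{\mathrm r_q\alpha}(\lambda)=S_{\mathrm m\alpha}(\lambda)$.

**Proof.** By Theorem 4.1, Lemma 3.1 applies to $\mathrm r_q$. Let $(A,B,R)$ be the relation at a point $x\in E(\lambda)$.

(i) If $R\in\mathrm w$, then $R$ is the graph of a usc multifunction from $B$ to $A$ with nonempty convex values. Cellina's approximate selection theorem (Ref. 15) gives, for each $\delta>0$, a continuous $u:B\to A$ with $(u(b),b)\in R_\delta$ for all $b$. Thus $\Delta_B\preceq R_\delta$, and $R\in\mathrm r_q$.

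(ii) If $R\notin\mathrm m$, a partition of unity gives a continuous $v:A\to B$ with $(a,v(a))\notin R$ for all $a$. By compactness, $R\preceq N_{A,\varepsilon}$ for small $\varepsilon$. Hence $R\notin\mathrm r_q$. □

Under both assumptions one recovers the classical minimax equality $S_{\mathrm w\alpha}(\lambda)=S_{\mathrm m\alpha}(\lambda)$.

Finally we consider gap functions. For an admissible $\mathrm r$ and a continuous $f:A\times B\to\mathbb R$, put
$$\operatorname{val}_{\mathrm r}f=\max\{t\mid\{f\ge t\}\in\mathrm r\}.$$
The maximum exists by Lemma 2.1. For $\mathrm w$, $\mathrm m$ and $\mathrm s$ it equals $\min_b\max_af$, $\max_a\min_bf$ and $\min_{a,b}f$, respectively. If $W=\{f\ge0\}$ with $f$ continuous, then $x\in E(\lambda)$ solves $(\mathrm P_{\mathrm r\alpha})$ exactly when the value of $f(\cdot,\cdot,\lambda)$ on $G(x,\lambda)\times K(x,\lambda)$ is nonnegative.

**Theorem 4.3.** Let $\Phi$ assign a real number to every continuous real function on a product $A\times B$ of nonempty compact convex subsets of Euclidean spaces. Then $\Phi=\operatorname{val}_{\mathrm r}$ for one of the patterns of Theorem 1.1 if and only if the following hold.

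(a) $\Phi$ is invariant under pairs of homeomorphisms as in (A1), and $\Phi f=\min f$ if $A=*$.

(b) $f\le g$ implies $\Phi f\le\Phi g$, and $\Phi(\chi\circ f)=\chi(\Phi f)$ for every continuous nondecreasing $\chi:\mathbb R\to\mathbb R$.

(c) The function $f(a,b)+g(a',b')$ on $(A\times A')\times(B\times B')$ has the value $\Phi f+\Phi g$.

(d) If $A_k\to A$, $B_k\to B$ and $f$ is continuous on the ambient space, then $\limsup_k\Phi(f|_{A_k\times B_k})\le\Phi(f|_{A\times B})$.

**Proof.** For $\operatorname{val}_{\mathrm r}$, properties (a), (b) and (d) follow from (A1), (A2), tightness and (L). Property (c) follows from (A3) and
$$\{f\ge s\}\otimes\{g\ge t\}\subseteq\{f+g\ge s+t\}\subseteq\{f\ge s\}\oplus\{g\ge t\}.$$

Conversely, let $\mathrm r$ consist of the relations $R$ such that $\Phi g\ge0$ whenever $g\ge0$ on $R$. We claim that
$$\{f\ge t\}\in\mathrm r\iff\Phi f\ge t.\tag{8}$$
The forward implication follows by taking $g=f-t$. For the other, let $g\ge0$ on $\{f\ge t\}$ and let $\varepsilon>0$. By compactness, $g\ge-\varepsilon$ on $\{f\ge t'\}$ for some $t'<t$. So there is a continuous nondecreasing $\chi$ with $\chi(t)=-\varepsilon$ and $\chi\circ f\le g$. By (b), $\Phi g\ge-\varepsilon$. This proves (8), and it remains to check that $\mathrm r$ is admissible.

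Properties (A1) and (A2) follow from (a). In the setting of (L), let $g\ge0$ on $R$ and extend $g$ continuously. Then $g\geq-\varepsilon$ on $R_k$ for large $k$, so (d) gives $\Phi g\ge-\varepsilon$. Hence (L), and therefore (A4), holds.

For (A3), write $R=\{f\ge0\}$ and $R'=\{g\ge0\}$ with continuous $f,g\le0$. Then $R\otimes R'=\{f+g\ge0\}$, so the rule for $\otimes$ follows from (c) and (8). If one factor is accepted, then so is $R\oplus R'$, because it contains the $\otimes$-product of that factor with a full relation. If neither is accepted, then $\Phi f<0$ and $\Phi g<0$. Choose a continuous nondecreasing $\chi\ge0$ with $\chi(\Phi f)=\chi(\Phi g)=0$ and $\chi(0)=1$. The function $\chi\circ f+\chi\circ g-1$ is nonnegative on $R\oplus R'$ and has the value $-1$. So $R\oplus R'$ is rejected. Theorem 1.1 and (8) complete the proof. □
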